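# SHORT KEYS ARE REACHABLE: A NEARLY QUADRATIC BLACK-BOX BOUND FOR HARD GRAPH LANGUAGES AND PSEUDORANDOM GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many hidden bits does it take to make a language hard to generate, if all we trust is a one-way function on $n$ bits? Known constructions use $\widetilde O(n^3)$. We prove that $\Omega(n^2/\log^3 n)$ are necessary for every fully black-box construction whose examples are points on the graph of a keyed function, taken at public, sufficiently spread indices. The same bound holds for the seed length of every fully black-box pseudorandom generator built from a one-way function on $n$ bits, with any polynomial number of adaptive calls. To our knowledge, no superlinear bound for either problem has been published. The proof gives an oracle that explains observed data by a key together with a few overwritten entries of the one-way function. Such an explanation suffices to generate new words and to recognize pseudorandom strings, yet the function stays hard to invert.

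## 1 INTRODUCTION

Language generation asks for a valid word that the examples have not shown (Kleinberg & Mullainathan, 2024). Anonymous (2026) proves that this can be infeasible for a language determined by its examples exactly when one-way functions exist. The hard language there is a tagged graph of a pseudorandom function, with a description five times as long as the seed of a pseudorandom generator. Its security is measured in that seed length, which leaves open what the barrier costs in terms of the one-way function itself. Through the best known generators, an $n$-bit one-way function gives descriptions of $\widetilde O(n^3)$ bits. We show that a polynomial loss cannot be avoided by black-box methods.

**Theorem 1.1** (Quadratic cost, informal). *Consider fully black-box constructions that make polynomially many calls to an arbitrary one-way function on $n$ bits.*

*(i) A hard-to-generate family whose examples are values of a keyed function at public, spread indices needs descriptions of $\Omega(n^2/\log^3 n)$ bits.*

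*(ii) A pseudorandom generator needs a seed of $\Omega(n^2/\log^3 n)$ bits.*

*If the reduction may lose a factor $2^{n^\varepsilon}$, where $0<\varepsilon<1$, both bounds become $\Omega(n^{2-\varepsilon}/\log^2 n)$.*

**The patched point of view.** Anonymous (2026) obtains generators by finding a point in a fibre of the sampling map, which sends the hidden description to the examples. That cannot be done in general while $f$ is one-way, since the sampling map may be $f$ itself. We enlarge the fibre. A *patched key* is a description together with a few entries to be overwritten in $f$. For the data $f(s)$, any description can be patched to fit, and nothing is learned. For a long list of examples there are too few patched keys for one to fit by accident, so any that fits also predicts.

**How the proof goes.** We take $f$ random with $O(\log n)$ preimage sizes, each size half as likely as the one below it. An oracle returns a random patched key for its input, and must not let an inverter plant a challenge at one of the construction's calls. It protects a call in one of two ways.

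- It may *exempt* the call, mixing true entries of $f$ with many false ones. Only a few calls can be treated like this.
- It may discount an explanation when many others would appear if the call's answer could be placed anywhere.

Counting those other explanations leaks information in turn, so the count is protected recursively (Section 4). Each step fixes one more answer, and the recursion ends at depth $O(d/n)$ for $d$-bit descriptions. Section 5 shows that the resulting oracle barely depends on where any given value of $f$ is located. Section 6 shows that the true explanation survives the discounts. The sets of calls that would trigger them are rare, and a Maker–Breaker strategy blocks them using $\widetilde O(d/n)$ exemptions. We can afford about $n/\log^2 n$ exemptions, which gives the bound.

**What is new.**

- A nearly quadratic bound on seed length, with no restriction on adaptivity or on the polynomial number of calls (Theorem 7.1).
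- An oracle that finds patched preimages for any public-coin map with a short secret, while preserving one-wayness (Theorem 2.3).
- Recursively smoothed weights that are stable for every table and every oracle input (Lemma 5.1), and the use of a positional game to choose the exempt calls (Lemma 6.2).

**Related work.** Following Håstad et al. (1999), the seed length obtainable from an arbitrary one-way function fell to $\widetilde O(n^4)$ (Haitner et al., 2010) and then to $\widetilde O(n^3)$ (Vadhan & Zheng, 2012; see also Mazor & Pass, 2023). Seed length $O(n\log n)$ suffices for regular and weakly regular functions (Haitner et al., 2006; Yu et al., 2015), so our function has to be irregular.

Gennaro et al. (2005) bound the stretch per call. The closest work is that of Holenstein & Sinha (2012), who ask for the minimum seed length and number of calls and prove that $\Omega(n/\log n)$ calls are needed. From them we take two ideas: refusing answers that are too strongly correlated with values of $f$, and using large preimage sets to exploit that correlation. Their concentration argument stops at $n/\log n$ calls. Testing a breaking oracle by changing entries of the function goes back to Simon (1998).

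Our count of dangerous sets adapts the weight-shifting proof of the isolation lemma (Ta-Shma, 2015), and the game strategy is that of Erdős & Selfridge (1973) and Beck (1982). For generation, hardness from pseudorandom graphs originates with Kearns et al. (1994). Jimenez et al. (2026) and Li et al. (2026) prove hardness in mistake-bounded models, the latter from a random oracle.

## 2 BLACK-BOX FAMILIES AND THEIR SAMPLING MAPS

Logarithms are in base 2, $[T]=\{1,\dots,T\}$, and TV is total variation distance. Throughout, $f:\{0,1\}^n\to\{0,1\}^{2n}$. To *invert* $f$ is to find any preimage of $f(x)$ for a uniform $x$.

**Definition 2.1** (Spread graph family). A *graph family* has a description length $d(n)$, an efficiently samplable law $\pi_n$ on a finite set of indices, and a deterministic oracle algorithm $\varphi$ making $\mathrm{poly}(n)$ queries. The law $\pi_n$ depends neither on $f$ nor on the description. The target $s\in\{0,1\}^d$ is uniform, and the examples are independent words $\langle i,\varphi^f(s,i)\rangle$ with $i\sim\pi_n$. The language $L_s$ is any language containing all such words.

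The family is *spread* if, for some polynomial $N=N(n)$, the indices of probability at most $1/(4N)$ have total probability $\alpha\ge 400n^2/N$.

A generator *succeeds* if it outputs a word of $L_s$ absent from its examples. Uniform indices of $\omega(\log n)$ bits are spread. So is the witness of Anonymous (2026), once its indices are cut off at length $n$. Its tag is part of $\varphi$, its revealing word is one more index, and its geometric index law has $\alpha=\Omega(N^{-1/2})$.

A *pseudorandom generator construction* is a map $G^f:\{0,1\}^d\to\{0,1\}^{d+1}$ computed with $\mathrm{poly}(n)$ queries.

**Definition 2.2** (Fully black-box; cf. Reingold et al., 2004). A randomized oracle $A$ *$q$-breaks* a graph family if it succeeds from at most $q$ examples with probability at least $1/q$. It $q$-breaks $G^f$ if it distinguishes its output from uniform with advantage at least $1/q$.

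A construction is *fully black-box* if for every polynomial $q$ there are a polynomial $p$ and an algorithm $\mathsf{Red}$ with the following property. For all large $n$, every $f$ and every $A$ that $q(n)$-breaks the construction, $\mathsf{Red}^{f,A}$ makes at most $p(n)$ queries and inverts $f$ with probability at least $1/p(n)$. The construction has *loss $2^{n^\varepsilon}$* if this holds with $p(n)=2^{n^\varepsilon}$ instead.

### 2.1 Patched fibres

A *sampling map* is a deterministic oracle algorithm $\Phi^f(s,r)$. Here $s\in\{0,1\}^d$ is uniform and secret, while $r$ is an independent, finitely supported public random string that is included in the output. A *patched key* is a pair $(s',f')$ where $f'$ differs from $f$ in at most $n/4$ entries. It is specified by $s'$ and those entries.

**Theorem 2.3** (Patched fibres are reachable). *There is an absolute constant $\gamma>0$ with the following property. Let $2\le n\le d\le T\le Q$ be integers with*
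$$d\,\log n\,\log T\,\log Q\le\gamma n^2, \tag{1}$$
*and let $\Phi$ make at most $T$ queries. Then there is a random pair of oracles $(f,\mathsf{Fit})$ such that:*

*(i) for every $z$, with public part $r$, $\mathsf{Fit}(z)$ is either $\perp$ or a patched key with $\Phi^{f'}(s',r)=z$;*

*(ii) $\mathbb P[\mathsf{Fit}(\Phi^f(s,r))\ne\perp]\ge 0.99$;*

*(iii) every algorithm making at most $Q$ queries to $f$ and $\mathsf{Fit}$ inverts $f$ with probability at most $1/Q$.*

*The probabilities include the choice of the oracles.*

Sections 4 to 6 prove this theorem.

## 3 FROM PATCHED FIBRES TO GENERATORS

In this section $d\le n^2$ and $n$ is large. For a fixed $f$ there are at most $2^d(2^{3n}+1)^{n/4}\le 2^{2n^2}$ patched keys.

**Lemma 3.1** (Generation). *For a spread graph family, let $r$ list $N$ independent indices and let $\Phi^f(s,r)$ list the corresponding examples. Given (i) and (ii) of Theorem 2.3, a generator with one query to $\mathsf{Fit}$ and one evaluation of $\varphi$ succeeds from $N$ examples with probability at least $0.97$.*

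*Proof.* The generator obtains $(s',f')$ from $\mathsf{Fit}$. It draws indices until it finds an unseen one $i$, giving up after $N$ draws, and outputs $\langle i,\varphi^{f'}(s',i)\rangle$.

We use Occam's razor (Blumer et al., 1987). Fix $f$ and $s$. A patched key that errs on indices of total probability more than $\alpha/200$ fits all the examples with probability at most $e^{-\alpha N/200}\le e^{-2n^2}$. By a union bound, with probability $1-o(1)$ no such key fits.

By Chernoff's bound, with probability $1-o(1)$ at most $2\alpha N$ examples have an index of probability at most $1/(4N)$. The unseen indices then have total probability at least $\alpha/2$. One of them is found with probability $1-o(1)$, and the patched key errs on it with probability at most $0.01$. □

**Lemma 3.2** (Distinguishing). *Let $\Phi^f(s)$ iterate $G^f$ for $3n^2$ steps, at each step outputting one bit and keeping $d$ bits as the next seed. If fixed oracles satisfy (i) and $\mathbb P_s[\mathsf{Fit}(\Phi^f(s))\ne\perp]\ge0.9$, then $G^f$ is $4n^2$-broken with one query to $\mathsf{Fit}$ and at most $3n^2$ evaluations of $G^f$.*

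*Proof.* The test $\mathsf{Fit}(z)\neq\perp$ accepts at most $2^{2n^2}$ of the $2^{3n^2}$ strings, so its advantage against $\Phi^f$ is at least $3/4$. Apply the hybrid argument: choose a random step, use uniform output bits before it, use the challenge as that step's result, and continue the iteration. This divides the advantage by $3n^2$. □

## 4 THE ORACLES

Assume (1). We may assume that $\Phi$ makes exactly $T$ distinct queries. Put
$$K=\lceil 8d/n\rceil,\qquad m=\lceil 11000K\log K\rceil,\qquad H=\lceil2\log T\rceil,\qquad \rho=T^{-2},$$
$$\beta_k=Q^{6k+12},\qquad \Gamma=Q^{4m},\qquad \Lambda=Q^{50m}.$$
For small enough $\gamma$, condition (1) forces $n$ to be as large as we wish and gives
$$\Lambda^H\le 2^{n/2},\qquad \Lambda\le2^{n/4},\qquad 8K\le m\le n/4. \tag{2}$$
We often use that $[T]$ has at most $T^m\le Q^m$ subsets of size at most $m$.

### 4.1 The function

Call the strings $y\in\{0,1\}^{2n}$ *labels*. Let $q_0,\dots,q_H$ be probabilities proportional to $2^{-\ell}$. Independently, each label receives *level* $\ell$ with probability $(1-\rho)q_\ell2^{-n}\Lambda^{-\ell}$, and then has *mass*
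$$P(y)=2^{-n}\Lambda^\ell\in[2^{-n},2^{-n/2}].$$
A label that receives no level has mass zero.

The total mass has mean $1-\rho$ and variance at most $2^{-n/2}$. Call $P$ *typical* if $1-\sum_yP(y)\in[\rho/2,2\rho]$. By Chebyshev's inequality this fails with probability at most $4T^42^{-n/2}$.

A *table* is a partial function from $\{0,1\}^n$ to labels, and a *hole* is a point where it is undefined. For typical $P$, draw a table $F$ by giving each point, independently, the label $y$ with probability $P(y)$ and leaving it a hole otherwise. Obtain $f$ by filling the holes with independent uniform labels. The oracle $\mathsf{Fit}$ will depend only on $P$, $F$ and its own coins. For atypical $P$, let $f$ be uniform and $\mathsf{Fit}\equiv\perp$. From now on $P$ is typical unless stated otherwise.

### 4.2 Explanations and cells

Fix an input $z$, which includes $r$. A *transcript* is a tuple $\tau=(s,y_1,\dots,y_T)$, with distinct labels of positive mass, such that $\Phi(s,r)$ outputs $z$ when it receives these answers. It determines the query points $x_1,\dots,x_T$.

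An *explanation* is a pair $\sigma=(\tau,J)$ with $J\subseteq[T]$. The calls in $J$ are *free* and the others are *checked*. It *fits* a table $F$ if $F(x_j)=y_j$ for every checked $j$. Write $\sigma^D=(\tau,J\cup D)$ and $\sigma^j=\sigma^{\{j\}}$, and write $F-x_D$ for $F$ with the entries at $x_j$, $j\in D$, deleted. An explanation that fits $F$ is determined by $s$, $J$ and its free labels.

A *cell* $c=(\theta,I,y_I,E)$ consists of

- a scale $\theta\in\{2^i/T:0\le i\le d\}$;
- a set $I\subseteq[T]$ of size $k\le K$, called the *depth*, with prescribed labels $y_I$;
- a set $E\subseteq[T]\setminus I$ of at most $m$ *exempt* calls.

An explanation lies in $c$ if it has the prescribed labels and $I\subseteq J\subseteq I\cup E$. Its *weight* in $c$ is
$$\mu_c(\sigma)=\theta^{-1}\,\Gamma^k\,\beta_k^{|J\setminus I|}\prod_{j\in J}P(y_j).$$

Cells of depth zero are *roots*. For $k<K$ and $j\notin I\cup E$, a *$(j,y)$-child* of $c$ keeps $\theta$, adds $j$ to $I$ with label $y$, and has any permitted exempt set containing $E$. There are between $1$ and $Q^m$ such children. If $\sigma\in c$ and $c'$ is a $(j,y_j)$-child, then $\sigma^j\in c'$ and
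$$\mu_{c'}(\sigma^j)\ge\Gamma P(y_j)\,\mu_c(\sigma). \tag{3}$$

### 4.3 Discounts

For every table $F$ and every $\sigma\in c$ that fits it, we define $b_c(\sigma;F)\in(0,1]$ by downward induction on the depth. At depth $K$, set $b_c=1$. At smaller depths, set
$$g_c(\sigma;F)=\min\Big\{1,\ \min_{j\notin I\cup E}\ \sum_{c'\text{ a }(j,y_j)\text{-child}}b_{c'}(\sigma^j;F-x_j)\Big\},$$
$$h_c(\sigma;F)=\mathbb E_{F'}\,g_c(\sigma;F'),\qquad \frac1{a_c(\sigma;F)}=\mathbb E_D\,\frac1{h_c(\sigma^D;F-x_D)},$$
$$U_c(F)=\sum_{\sigma\in c\text{ fitting }F}\mu_c(\sigma)\,a_c(\sigma;F),\qquad b_c(\sigma;F)=\frac{a_c(\sigma;F)}{1+U_c(F)}.$$
Here $F'$ is obtained from $F$ by deleting each entry not checked by $\sigma$ independently with probability $\rho$. The set $D$ contains each element of $E\setminus J$ independently with probability $\rho$. The first average limits how far a discount can fall when an entry is added. The second ties a checked exempt call to its free version.

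Every cell and table satisfy
$$\sum_{\sigma\in c\text{ fitting }F}\mu_c(\sigma)\,b_c(\sigma;F)\le1. \tag{4}$$
Below depth $K$ the sum is $U_c/(1+U_c)$. At depth $K$, sum over $s$, $J$ and the labels in $J\setminus I$, using $\sum_yP(y)\le1$. This gives at most
$$T\,2^d\,2^m\beta_K^m\Gamma^K2^{-Kn/2}\le T\,2^d\,(\Lambda2^{-n/2})^K\le T2^{-d}\le1.$$

Let $U(F)$ be the sum of $U_c(F)$ over all roots. The distribution $\mathcal D_z(F)$ gives $\perp$ probability $1/(1+U)$. For a root $c$ and an explanation $\sigma\in c$ fitting $F$, it gives $(c,\sigma)$ probability $\mu_c(\sigma)a_c(\sigma;F)/(1+U)$.

The oracle $\mathsf{Fit}(z)$ takes one sample from $\mathcal D_z(F)$ and returns $\perp$ or the explanation's description with its free entries as the patch. There are at most $m\le n/4$ such entries, so Theorem 2.3(i) holds. The samples use independent coins for different $z$ and are drawn by *correlated sampling*: on a finite set, shared coins can produce samples from all distributions so that any two differ with probability at most twice their total variation distance (Kleinberg & Tardos, 2002; Holenstein, 2007).

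## 5 ONE-WAYNESS SURVIVES

Fix a label $y$ of positive mass. For a hole $x$ of $F$, write $F_x$ for $F$ with the entry $(x,y)$ added. Sums over $x$ range over the holes of $F$.

**Lemma 5.1** (Stability). *For every $z$ and every table $F$,*
$$P(y)\sum_x\mathrm{TV}\big(\mathcal D_z(F),\mathcal D_z(F_x)\big)\le Q^{-9}.$$

*Proof.* Say that a positive function $\psi$ has *sensitivity* $A$ if $P(y)\sum_x|\psi(F_x)-\psi(F)|\le A\psi(F)$ for every $F$ in its domain. This bound is preserved by positive linear combinations. It is also preserved by first deleting given entries, since holes remain holes. The relative change of a minimum is at most the sum of the relative changes of its terms.

We show by downward induction that $b_c(\sigma;\cdot)$ has sensitivity $A_k=2T^4/\beta_k$ at depth $k$. At depth $K$ it is constant. Let $k<K$, and drop the subscript $c$.

*Explanations that already fit $F$.* The function $g$ has sensitivity $TA_{k+1}$. The new entry is not checked by $\sigma$, so
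$$h(\sigma;F_x)=\rho\,h(\sigma;F)+(1-\rho)\,\mathbb E_{F'}\,g(\sigma;F'_x).$$
Hence $h$ has sensitivity $TA_{k+1}$ and $h(\sigma;F_x)\ge\rho h(\sigma;F)$. The last inequality passes to $a$, and therefore
$$1+U_c(F_x)\ge\rho\,(1+U_c(F)). \tag{5}$$

Write $h_D,h'_D$ for the terms in the definition of $a$ before and after the addition, and $a,a'$ for the results. Let $\widetilde{\mathbb E}$ be expectation under the law of $D$ reweighted by $1/h_D$; this law does not depend on $x$. Then $a/a'=\widetilde{\mathbb E}[h_D/h'_D]$. Using Jensen's inequality for the first bound,
$$\frac{a'}a-1\le\widetilde{\mathbb E}\,\frac{h'_D-h_D}{h_D},\qquad 1-\frac{a'}a\le\frac a{a'}-1\le\frac1\rho\,\widetilde{\mathbb E}\,\frac{|h'_D-h_D|}{h_D}.$$
Thus $a$ has sensitivity $T^3A_{k+1}$.

*New explanations.* If $\sigma$ fits $F_x$ but not $F$, it has a unique checked call $j$ with $(x_j,y_j)=(x,y)$. Then $\sigma^j$ fits $F$, and $(x,\sigma)\mapsto\sigma^j$ is injective because the labels of a transcript are distinct.

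Suppose $j\in E$. Conditioning on $j\in D$ gives $a(\sigma;F_x)\le a(\sigma^j;F)/\rho$. Also $\mu_c(\sigma)=\mu_c(\sigma^j)/(\beta_kP(y))$. Summed over $x$, these explanations add at most $T^2U_c(F)/(\beta_kP(y))$ to $U_c$.

Suppose $j\notin E$. Since $\mathbb P[D=\emptyset]\ge1/2$, we have $a\le2h$. Let $F''$ be obtained by deleting every entry of $F$ independently with probability $\rho$. The explanation $\sigma^j$ fits $F''$ with probability at least $1/2$. Conditioned on that event, $F''$ has the law of the table passed to the children in the definition of $h(\sigma;F_x)$. Hence
$$a(\sigma;F_x)\le4\sum_{c'\text{ a }(j,y)\text{-child}}\mathbb E\big[b_{c'}(\sigma^j;F'')\,\mathbf 1\{\sigma^j\text{ fits }F''\}\big].$$
Multiply by $\mu_c(\sigma)$ and sum, using (3) and then (4) for each $j$, $c'$ and $F''$. These explanations add at most $4TQ^m/(\Gamma P(y))$.

*Combining the bounds.* Let $u_c(F)$ be the vector with entries $\mu_c(\sigma)a_c(\sigma;F)$, and zero where $\sigma$ does not fit. We have shown
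$$P(y)\sum_x\|u_c(F_x)-u_c(F)\|_1\le\big(T^3A_{k+1}+T^2/\beta_k\big)U_c(F)+4TQ^{-3m}. \tag{6}$$
Since $\beta_k\le Q^m$, the function $1+U_c$ has sensitivity $T^3A_{k+1}+T^2/\beta_k$. By (5), the relative change of $b=a/(1+U_c)$ is at most $1/\rho$ times the sum of the relative changes of $a$ and $1+U_c$. So $b$ has sensitivity
$$2T^5A_{k+1}+T^4/\beta_k\le A_k,$$
which completes the induction.

Finally, sum (6) over the at most $(d+1)Q^m$ roots. The result is at most $Q^{-9}(1+U(F))$. Normalizing two nonnegative vectors $v,v'$ gives distributions at distance at most $\|v-v'\|_1/\|v\|_1$, and the lemma follows. □

**Proposition 5.2.** *Theorem 2.3(iii) holds.*

*Proof.* Let the inverter also query its output, so that it makes at most $Q+1$ queries and wins only by querying a preimage. Fix a typical $P$ and let the challenge be $y=f(x^*)$.

Suppose $x^*$ is a hole. Then $y$ is uniform and independent of $F$, of $\mathsf{Fit}$ and of the other values of $f$, so it has another preimage with probability at most $2^{-n}$. Replacing $f(x^*)$ by an independent label changes nothing until $x^*$ is queried, and makes the run independent of which hole $x^*$ is. This case contributes at most $(Q+2)2^{-n}$.

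Otherwise, condition on $y$. Let $X=F^{-1}(y)$, and let $F^-$ be $F$ with $X$ deleted. Then
$$\mathbb E|X|\le1+2^nP(y)\le2^{n+1}P(y).$$
Except with probability $e^{-\Omega(\rho2^n)}$, the table $F$ has at least $N_0=\rho2^n/4$ holes. This event is determined by $(F^-,|X|)$, and we assume it. Given that pair, $X$ is a uniform subset of the holes of $F^-$ of the given size.

Define reference oracles from $F^-$, using the same coins for $\mathsf{Fit}$, the same values of $f$ outside $X$, and fresh uniform values on $X$. Given $(F^-,|X|)$, the inverter's run on these oracles is independent of $X$. Each of its queries to $f$ lands in $X$ with probability at most $|X|/N_0$.

For a new query $z$ to $\mathsf{Fit}$, add the points of $X$ to $F^-$ in random order. Each is uniform among at least $N_0$ current holes, so Lemma 5.1 gives
$$\mathbb E\,\mathrm{TV}\big(\mathcal D_z(F^-),\mathcal D_z(F)\big)\le\frac{|X|\,Q^{-9}}{P(y)N_0}.$$
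The coins for $z$ are independent of the earlier reference run, so the two answers differ with probability at most twice this. Therefore the real run equals the reference run and avoids $X$, except with probability $8T^2(Q+1)(2^{-n/2}+2Q^{-9})$.

The only other preimages are holes filled with $y$, and one exists with probability at most $2^{-n}$. By (2), these terms and the probability of an atypical $P$ add up to less than $1/Q$. □

## 6 THE TRUE EXPLANATION SURVIVES

Now let $z=\Phi^f(s,r)$. Let $\mathcal G$ be the event that $P$ is typical and that this run reads no hole and no label twice. It has probability $1-O(1/T)$. On $\mathcal G$ the run is a transcript $\tau^*$. Call its labels $y^*_1,\dots,y^*_T$ *starred*, and let $\ell_j$ be the level of $y_j^*$.

Let $F^\circ\subseteq F$ consist of the $T$ entries read by the run and all entries with unstarred labels. The *background* consists of $r$, $\tau^*$, the masses of the unstarred labels, and $F^\circ$.

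On $\mathcal G$, the probability of a given background and given levels contains, for each $j$, the factor
$$\mathbb P[y_j^*\text{ has level }\ell_j]\cdot2^{-n}\Lambda^{\ell_j}=(1-\rho)\,2^{-2n}q_{\ell_j}.$$
The other factors do not involve these levels, apart from the requirement that $P$ be typical. Dropping that requirement only increases probabilities. To bound bad events inside $\mathcal G$, we may therefore fix a background whose unstarred mass is at most one and treat $\ell_1,\dots,\ell_T$ as independent with law $(q_\ell)$.

### 6.1 Tight sets

For $S\subseteq[T]$, consider the explanations that fit $F^\circ$ and whose free labels are $\{y_j^*:j\in S\}$ together with at most $m$ unstarred labels. Let $C(S)$ be the sum, over these explanations, of the product of the masses of their unstarred free labels. It depends only on the background. Define
$$W(S)=(3T^3)^{|S|}\,C(S)\prod_{j\in S}2^{-n}\Lambda^{\ell_j},\qquad M(I)=\max_{S\supseteq I}W(S).$$
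The *winner* is the set of largest score $W$, with ties broken by a fixed order.

The true transcript gives $W(\emptyset)\ge1$. Choosing the description and the free positions gives $C(S)\le2^dT^{m+|S|}$, so $W(S)\le2^{2d-|S|n/4}$. Hence the winner has at most $K$ elements, whatever the levels are.

A nonempty set $Y\subseteq[T]$ is *tight* if all levels are below $H$ and, after the levels in $Y$ are raised by one, the winner contains $Y$.

**Lemma 6.1** (Few tight sets). *The expected number of tight sets of size $k$ is at most $2^k\binom Kk$. If all levels are below $H$ and $M(I)>\Lambda^{-|I|/2}M(\emptyset)$, then $I$ contains a tight set of size greater than $|I|/2$.*

*Proof.* Raising the levels in $Y$ is injective and divides the probability of a level vector by $2^{|Y|}$. Thus
$$\mathbb P[Y\text{ is tight}]\le2^{|Y|}\,\mathbb P[Y\subseteq\text{winner}].$$
Summing over $|Y|=k$ gives the first claim.

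For the second, raise all levels in $I$. Some set now has score above $\Lambda^{|I|/2}$ times the old maximum. The new winner $S$ therefore satisfies $|S\cap I|>|I|/2$. Raising only the levels in $S\cap I$ gives $S$ the same score and no other set a larger one than it had with all of $I$ raised. So $S$ still wins, and $S\cap I$ is tight. □

### 6.2 Choosing the exemptions

Consider a game on $[T]$, starting from $I=E=\emptyset$. In each of at most $K$ rounds, Breaker adds some unclaimed elements to $E$, and then Maker adds one unclaimed element to $I$.

**Lemma 6.2** (Blocking). *Except with probability $0.003+1/T$, Breaker has a strategy that keeps $|E|\le m$ and ensures, after every move of Maker,*
$$M(I)\le\Lambda^{-|I|/2}M(\emptyset). \tag{7}$$

*Proof.* Some level equals $H$ with probability at most $T2^{-H}\le1/T$. For each power of two $t\le K$, put $v_t=\lceil2000K/t\rceil$ and
$$\Psi_t=\sum_{\substack{Y\text{ tight},\ Y\cap E=\emptyset\\ t\le|Y|<2t}}(1+v_t)^{-|Y\setminus I|}.$$
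By Lemma 6.1 and $\binom Kk\le(eK/k)^k$, the initial value of $\sum_t\Psi_t$ has expectation at most $\sum_{k\ge1}(2e/2000)^k<0.003$. Assume that it is below one and that all levels are below $H$.

The *$t$-load* of an element is the sum of the terms of $\Psi_t$ whose sets contain it. For every $t$, in each of the first $4t$ rounds, Breaker claims $v_t$ elements one after another, each time an unclaimed element of largest current $t$-load. If none remain, the game is over. Altogether this uses at most $8004K(1+\log K)\le m$ elements.

Suppose that in such a round Maker picks an element of $t$-load $w$. This raises $\Psi_t$ by $v_tw$. Loads only decrease during Breaker's turn, so each of Breaker's $v_t$ choices lowered $\Psi_t$ by at least $w$. Thus $\Psi_t<1$ throughout the first $4t$ rounds.

If (7) failed in round $k$, then $I$ would contain a tight set $Y$ with $|Y|>k/2$. Choose $t$ with $t\le|Y|<2t$. Then $k<4t$ and $Y$ contributes one to $\Psi_t$, a contradiction. □

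**Proposition 6.3.** *Theorem 2.3(ii) holds.*

*Proof.* We first compare the scores with the actual table $F$. Let $R(I)$ be the sum of $\prod_{j\in J}P(y_j)$ over explanations that fit $F$ and whose free labels are $\{y_j^*:j\in I\}$ and at most $m$ others.

Given the background and the levels, a hole of $F^\circ$ carries $y_j^*$ in $F$ with probability at most $2P(y_j^*)/\rho$, independently of the other holes. In an explanation counted by $R(I)$, also free the checked calls whose entries lie outside $F^\circ$. The result is counted by $C(S)$ for some $S\supseteq I$. Each of its starred free calls was either free already or supplied by a hole of $F^\circ$. Therefore
$$\mathbb E[R(I)\mid\text{background, levels}]\le\sum_{S\supseteq I}(1+2/\rho)^{|S|}C(S)\prod_{j\in S}P(y^*_j)\le\sum_{S\supseteq I}T^{-|S|}W(S)\le eM(I).$$
By Markov's inequality and a union bound, except with probability $O(T^{-2})$,
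$$R(I)\le T^{3|I|}M(I)\quad\text{for all nonempty }I. \tag{8}$$

Let $Z(z)$ be the number of transcripts for $z$ that fit $F$ with no free call. Let $\nu(z)$ be the sum of $\prod_{j\in J}P(y_j)$ over explanations that fit $F$ with $|J|\le K+m$. For fixed $P,F,r$, we have $\sum_z\nu(z)\le2^dT^{K+m}$, while the output $z$ occurs together with $\mathcal G$ with probability $2^{-d}Z(z)$. Hence $\nu(z)\le T^{K+m+1}Z(z)$ except with probability $1/T$. Since the winner has at most $K$ elements, this gives
$$M(\emptyset)\le(3T^3)^K\nu(z)\le Q^{2m}Z(z). \tag{9}$$

Write $Z=Z(z)$ and take $\theta=2^{\lfloor\log Z\rfloor}/T$. Breaker's strategy defines a tree of cells $(\theta,I,y_I^*,E)$, where $E$ includes Breaker's reply to Maker's latest move. Its root holds Breaker's first move. By (7), (8) and (9), the explanations that fit $F$ in a cell of this tree at depth $k\ge1$ have total weight at most
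$$\theta^{-1}\Gamma^k\beta_k^mR(I)\le2T\cdot Q^{22mk}\cdot T^{3k}\cdot Q^{-25mk}\cdot Q^{2m}\le1/T.$$
Since $a_c\le1$, such a cell has $U_c(F')\le1/T$ for every $F'\subseteq F$.

We claim that in these cells
$$b_c\big((\tau^*,J);F'\big)\ge(1+1/T)^{-(K-k)}$$
whenever $(\tau^*,J)$ lies in $c$ and fits $F'\subseteq F$. This holds at depth $K$. At smaller depths, every $j$ in the minimum defining $g_c$ is a legal move for Maker, and Breaker's reply supplies one term of the corresponding sum. The two averages preserve a uniform lower bound, and the normalization costs a factor of at most $1+1/T$. This proves the claim. The same step at the root gives
$$a_c\big((\tau^*,\emptyset);F\big)\ge(1+1/T)^{-K}\ge1/2.$$

Call a transcript $\tau$ *good* if $a_c((\tau,\emptyset);F)\ge1/2$ for some root $c$ of scale $\theta$. We have shown that $\mathcal G$ holds and $\tau^*$ is not good with probability at most $0.004$. Given $P,F,z$ and $\mathcal G$, the true transcript is uniform among the $Z$ candidates. So fewer than half of them are good with probability at most $0.008$. Otherwise $U(F)\ge Z/(4\theta)\ge T/4$. In total, $\mathsf{Fit}$ returns $\perp$ with probability at most $0.008+O(1/T)\le0.01$. □

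This completes the proof of Theorem 2.3.

## 7 THE LOWER BOUND

**Theorem 7.1** (Quadratic cost). *Every fully black-box spread graph family has description length $d=\Omega(n^2/\log^3n)$. Every fully black-box pseudorandom generator construction has seed length $d=\Omega(n^2/\log^3n)$. With loss $2^{n^\varepsilon}$, for a constant $0<\varepsilon<1$, both satisfy $d=\Omega(n^{2-\varepsilon}/\log^2n)$. The implied constants may depend on the construction and its reduction.*

*Proof.* The claimed bounds lie between $\omega(n)$ and $n^2$, so after padding the description we may assume $n\le d\le n^2$. Take the sampling map of Lemma 3.1 or 3.2, and let $T\ge n^2$ be a polynomial bounding its number of queries. The corresponding attack makes at most $T+1$ queries.

Let $p$ and $\mathsf{Red}$ be given by Definition 2.2, with $q=N$ for a graph family and $q=4n^2$ for a pseudorandom generator. Set $Q=\lceil3p(T+1)\rceil$.

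Suppose (1) holds, and draw the oracles of Theorem 2.3. By Markov's inequality and Section 3, with probability at least $1/2$ over the oracles the attack $q$-breaks the construction. Running $\mathsf{Red}$ with this attack uses at most $Q$ queries and inverts $f$ with probability at least $1/(2p)>1/Q$. This contradicts Theorem 2.3(iii). Hence
$$d>\frac{\gamma n^2}{\log n\,\log T\,\log Q}.$$
Here $\log T=O(\log n)$, and $\log Q$ is $O(\log n)$ or $O(n^\varepsilon)$ respectively. □

*Remark* 7.2 (Variants). Public random parameters need not be counted in $d$, since they can be placed in $r$. The theorem also covers constructions that expect a length-preserving function: the map $(x,w)\mapsto f(x)$ on $2n$ bits is length-preserving, and inverting it inverts $f$.

## 8 SCOPE AND OPEN DIRECTIONS

The bound concerns black-box constructions from an arbitrary one-way function and is stated in terms of the input length on which that function is called. It does not limit direct constructions from specific assumptions. The generator of Vadhan & Zheng (2012), combined with Goldreich et al. (1986), gives spread graph families with $\widetilde O(n^3)$-bit descriptions. The optimal exponent therefore lies between 2 and 3, both for these families and for seeds, and we do not determine it. We also prove no new bound on the number of calls.

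Some condition on the indices is necessary. A source that almost always shows $f(s)$, in a language whose other words all contain $s$, is hard with an $n$-bit description. Our proof uses public indices in an essential way, through (9). Whether sources with private coins, such as randomized authentication tags, can escape the bound while producing many distinct examples remains open.
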